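\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[unicode]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\sfR}{{\mathsf{R}}}
\newcommand{\K}{{\mathsf{K}}}
\newcommand{\E}{{\mathsf{E}}}
\newcommand{\FF}{{\mathbb F}}
\newcommand{\Fq}{\mathbb F_q}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\Un}{(\ZZ/n\ZZ)^\times}
\newcommand{\softO}{\widetilde O}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Conv}{Conv}

\title[Normal Elements in Deterministic Almost Linear Time]
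{Normal Elements in Deterministic Almost Linear Time: Testing, and
Construction under the Quasi-Riemann Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\E=\Fq[x]/(\Gamma)$ be an extension of degree $n$ of a finite field. We give a deterministic algorithm that decides whether an element of $\E$ generates a normal basis in $O_\epsilon((n\log q)^{1+\epsilon})+\softO(n\log^2q)$ bit operations, for all $q$, $n$ and $\epsilon>0$.

We also give a deterministic algorithm that finds such an element in $O_\epsilon(G(n)^{C_\epsilon}n^{1+\epsilon}\log^{2+\epsilon}q)$ bit operations, where $G(n)$ is the least bound such that the units up to $G(n)$ generate $\Un$. The factor $G(n)^{C_\epsilon}$ can be dropped for a set of degrees of density one. It can be dropped for every degree under the quasi-Riemann hypothesis for Dirichlet $L$-functions, of which a proof has recently appeared in a preprint of OpenAI. The best earlier deterministic bound was quadratic in $n$.

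Both algorithms multiply Lagrange resolvents without writing them down. For this we show that, for an automorphism $\tau$ of $\E$ and $m\le n$, the sum $\sum_{i<m}\tau^i(a)\tau^{-i}(b)$ can be computed with $O_\epsilon(n^\epsilon)$ arithmetic operations in $\E$ and applications of powers of $\tau$.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Let $q$ be a power of a prime $p$, let $\Gamma\in\Fq[x]$ be monic and irreducible of degree $n$, and put $\E=\Fq[x]/(\Gamma)$. An element $\beta\in\E$ is \emph{normal} if
\[
  \beta,\ \beta^q,\ \ldots,\ \beta^{q^{n-1}}
\]
are linearly independent over $\Fq$, in which case they form a \emph{normal basis}. Both $\Gamma$ and $\beta$ are described by $n$ coefficients. We ask whether a normal element can be recognized, and found, deterministically in time almost linear in $n$.

Normal elements describe $\E$ as a module over its Galois group. They are used for fast exponentiation and in Lenstra's algorithm for isomorphisms between finite fields \cite{Len91}; see \cite{Gao93} for background. Deterministic constructions in polynomial time include those of Lenstra \cite{Len91} and of Augot \& Camion \cite{AugCam94}, the latter being cubic in $n$. The best deterministic bound we know of is due to Giesbrecht, Jamshidpey \& Schost \cite{GJS26}, who find a normal element in $O_\epsilon((n^2\log q)^{1+\epsilon})+\softO(n\log^2q)$ bit operations. This is essentially optimal if all conjugates must be listed, but it is a factor $n$ above the size of a single element.

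A random element is normal with fair probability, so the cost of a Las Vegas construction is essentially that of a normality test. Von zur Gathen \& Giesbrecht \cite{GatGie90} obtain exponent $2$ in $n$, and Kaltofen \& Shoup \cite{KalSho98} obtain $1.82$. The modular composition algorithm of Kedlaya \& Umans \cite{KedUma11} lowers this to about $1.63$; see the account in \cite{GJS21}. These subquadratic methods use baby steps and giant steps, and their exponent would be $3/2$ even with optimal matrix multiplication.

Our first result is a deterministic normality test that uses
\[
  O_\epsilon((n\log q)^{1+\epsilon})+\softO(n\log^2q)
\]
bit operations, with no restriction on $q$ or $n$ (Theorem~\ref{thm:test}). Here $\epsilon>0$ is arbitrary and fixed, and $\softO$ hides polylogarithmic factors.

Our second result is a deterministic construction. Following \cite{BacHue93}, let $G(n)$ be the least positive integer such that the integers up to $G(n)$ that are prime to $n$ generate $\Un$. We find a normal element using
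\[
  O_\epsilon\bigl(G(n)^{C_\epsilon}\,n^{1+\epsilon}\log^{2+\epsilon}q\bigr)
\]
bit operations, where $C_\epsilon$ depends only on $\epsilon$ (Theorem~\ref{thm:main}). This bound is unconditional, and it is almost linear in $n$ whenever $G(n)=n^{o(1)}$. By a theorem of Burthe \cite{Bur97}, that is the case on a set of degrees of density one. It is the case for all degrees under the \emph{quasi-Riemann hypothesis}: for some $\delta>0$, no Dirichlet $L$-function vanishes in $\operatorname{Re}s>1-\delta$. The preprint \cite{Ope26} gives a proof of this hypothesis with $\delta=1/8$. Granting that result, normal elements can be found deterministically in almost linear time in every degree (Corollary~\ref{cor:main}). Nothing else in this paper depends on \cite{Ope26}. Our constants grow quickly as $\epsilon\to0$, and we make no claim of practicality.

The method is as follows. Suppose for simplicity that $n\ne p$ is prime. An element $a$ is normal when its resolvent $\rho(a)=\sum_{i<n}a^{q^i}z^i$ vanishes at no $n$th root of unity. Call the set of roots where it does not vanish the \emph{support} of $a$. For $\lambda$ prime to $n$, a product of $\lambda$ resolvents is again a resolvent, in the variable $z^\lambda$. This identity is used in \cite[Section~5.1]{GJS26} to descend from a larger ground field. We use it to move a support by the map $\zeta\mapsto\zeta^\lambda$, and to form the union of two supports. If small values of $\lambda$ generate $\Un$, a polylogarithmic number of such operations produces a normal element from $1$ and any element outside $\Fq$.

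The obstacle is that a resolvent has $n^2$ coefficients in $\Fq$. We therefore store only its constant term. The constant term of a product is then made up of \emph{orbit convolutions}
\begin{equation}
  \label{eq:conv}
  \Conv_{\tau,k,m}(a,b)=\sum_{0\le i<m}\tau^i(a)\,\tau^{-ki}(b),
\end{equation}
where $\tau$ is an automorphism of $\E$ and $1\le k<\lambda$. Repeated doubling, which computes traces quickly, gains nothing here, since the two factors move in opposite directions. Our main subroutine computes \eqref{eq:conv} in almost linear time when $k$ is small. It rests on Behrend's progression-free sets \cite{Beh46}.

Section~\ref{sec:prelim} sets up the cost model and the facts we need about resolvents. Section~\ref{sec:criterion} reduces arithmetic with resolvents, and normality testing, to orbit convolutions. Section~\ref{sec:conv} shows how to compute these convolutions. Section~\ref{sec:main} constructs normal elements and proves the complexity bounds.

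\section{Preliminaries}
\label{sec:prelim}

The field $\Fq$ is given as $\FF_p[y]/(\Lambda)$ with $\Lambda$ irreducible, and bit operations are counted on a RAM. We write $\theta=x\bmod\Gamma$ and $\sigma(a)=a^q$. For $d\mid n$, let $\E_d$ be the subfield of $\E$ of degree $d$ over $\Fq$. Elements of subfields are always stored as elements of $\E$.

A \emph{basic operation} is an arithmetic operation in $\E$, or the application of some $\sigma^j$ to an element of $\E$. The exponent $j$ is kept modulo $n$.

\begin{fact}[Basic operations]
\label{fact:basic}
Fix $\epsilon>0$. After a precomputation of $O_\epsilon((n\log q)^{1+\epsilon})+\softO(n\log^2q)$ bit operations, each basic operation takes $O_\epsilon((n\log q)^{1+\epsilon})$ bit operations, deterministically.
\end{fact}

Indeed, composition modulo $\Gamma$ has the latter cost \cite[Corollary~7.2]{KedUma11}. One computes $\theta^q$ by powering and the elements $\sigma^{2^i}(\theta)$ by composition, after which $\sigma^j$ costs $O(\log n)$ compositions. For a power $\tau$ of $\sigma$ and $m\le n$, the doubling method of \cite{GatSho92} gives $\sum_{i<m}\tau^i(a)$ and $\prod_{i<m}\tau^i(a)$ in $O(\log n)$ basic operations.

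The following standard lemma removes the part of $n$ divisible by $p$.

\begin{lemma}[Removing the characteristic]
\label{lem:ppart}
Let $n'$ be the largest divisor of $n$ prime to $p$. Then $\alpha\in\E$ is normal over $\Fq$ if and only if $\Tr_{\E/\E_{n'}}(\alpha)$ is normal in $\E_{n'}/\Fq$.
\end{lemma}

\begin{proof}
Let $\beta$ be normal in $\E$. The trace is onto and commutes with $\sigma$, so the trace $\beta'$ of $\beta$ is normal in $\E_{n'}$. Write $\alpha=f(\sigma)\beta$ with $f\in\Fq[z]$. Its trace is $f(\sigma)\beta'$. The two conditions say that $f$ is prime to $z^n-1$ and to $z^{n'}-1$ respectively, and the first polynomial is a power of the second.
\end{proof}

A \emph{cyclic pair of order $N$} is a pair $(\K,\tau)$, where $\K$ is one of the fields $\E_d$ and $\tau$ is a power of $\sigma$ whose restriction to $\K$ has order $N$, with $p\nmid N$. Note that $N\mid n$. Let $\mu_N$ be the group of $N$th roots of unity in an algebraic closure of $\E$; it appears only in proofs. For $a\in\K$, put
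\[
  \rho(a)=\sum_{i=0}^{N-1}\tau^i(a)z^i\in\K[z]/(z^N-1).
\]
Write $\widehat a(\zeta)$ for the value of $\rho(a)$ at $\zeta\in\mu_N$, and let $\supp a=\{\zeta\in\mu_N:\widehat a(\zeta)\ne0\}$. The map $a\mapsto\widehat a$ is $\Fq$-linear, and it is injective because $\sum_\zeta\widehat a(\zeta)=Na$. With automorphisms acting on coefficients, we have
\begin{equation}
  \label{eq:rules}
  \tau(\rho(a))=z^{-1}\rho(a),\qquad
  \widehat{\tau a}(\zeta)=\zeta^{-1}\widehat a(\zeta),\qquad
  \widehat{\sigma a}(\zeta^q)=\widehat a(\zeta)^q.
\end{equation}
By Hensel's criterion \cite[Theorem~2.2.4]{Gao93}, $a$ is normal over the fixed field of $\tau$ in $\K$ if and only if $\rho(a)$ is a unit, that is, $\supp a=\mu_N$.

Finally, we need to write residues modulo $n$ as short products of small integers. Given a bound $h$, a \emph{letter} is an integer $\lambda$ prime to $n$ with $2\le\lambda\le h$. Let $H\subseteq\Un$ be the subgroup generated by the letters.

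\begin{lemma}[Short products]
\label{lem:words}
Fix an integer $u\ge1$. Let $n$ be sufficiently large in terms of $u$, and let $n^{1/u}\le h\le n$. Then $H$ has index $O_u(\log^un)$. Every $s\in H$ is the residue of a nonempty product $e_s$ of $O_u(\log^un)$ letters, and a table of such products can be computed in $\softO(nh)$ bit operations.
\end{lemma}

\begin{proof}
Let $T$ be the set of residues of products of at most $u$ letters. It contains $1$ and generates $H$. There are $\Omega_u(n^{1/u}/\log n)$ primes up to $n^{1/u}$ that do not divide $n$, and products of $u$ of them are at most $n$. By unique factorization, $|T|=\Omega_u(n/\log^un)$. This bounds the index.

Suppose that the product set $T^{j+1}$ is not $H$. Its stabilizer $H'$ is then a proper subgroup of $H$, so $|TH'|\ge2|H'|$. Kneser's theorem \cite[Theorem~5.5]{TaoVu06} gives
\[
  |T^{j+1}|\ge|T^jH'|+|TH'|-|H'|\ge|T^j|+|T|/2.
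\]
Hence $T^j=H$ for some $j=O_u(\log^un)$. To get a nonempty product for $s$, append a letter $\lambda$ to a product for $s\lambda^{-1}$. Shortest products are found by breadth-first search.
\end{proof}

\section{A resolvent criterion for normality}
\label{sec:criterion}

Throughout this section, $u$, $n$ and $h$ are as in Lemma~\ref{lem:words}, its table is available, and $(\K,\tau)$ is a cyclic pair of order $N$. A \emph{step} is a basic operation, or the computation of one sum \eqref{eq:conv} with $1\le k<h$ and $m\le n$. The powers of $\log n$ hidden by $\softO$ may depend on $u$. Subgroups of $H$ and their orbits are handled as lists, at a cost of $\softO(n)$ bit operations each; this never affects our bounds.

\subsection{Products of resolvents}

\begin{proposition}[Compressed product]
\label{prop:product}
Let $2\le\lambda\le h$ be prime to $N$, and let $a_1,\ldots,a_\lambda\in\K$. In $O(h^3)$ steps one can compute $c=[a_1,\ldots,a_\lambda]\in\K$ such that
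\[
  \rho(c)(z^\lambda)=\rho(a_1)\cdots\rho(a_\lambda).
\]
\end{proposition}

\begin{proof}
Write $\rho(a_1)\cdots\rho(a_k)=\sum_iw_{k,i}z^i$, with $i$ taken modulo $N$. By \eqref{eq:rules}, $\tau$ multiplies this product by $z^{-k}$, so
\[
  \tau(w_{k,i})=w_{k,i+k}.
\]
We compute $w_{k,0},\ldots,w_{k,k-1}$ for $k=1,\ldots,\lambda$, starting from $w_{1,0}=a_1$. For $0\le l<k$, let $m_l$ be the number of integers $i\ge0$ with $l+ki<N$. Then
\[
  w_{k+1,j}
  =\sum_{l<k}\ \sum_{i<m_l}w_{k,l+ki}\,\tau^{j-l-ki}(a_{k+1})
  =\sum_{l<k}\Conv_{\tau,k,m_l}\bigl(w_{k,l},\tau^{j-l}(a_{k+1})\bigr).
\]
Passing from $k$ to $k+1$ thus takes $O(k^2)$ steps. Take $c=w_{\lambda,0}$. Then $w_{\lambda,i\lambda}=\tau^i(c)$, and $i\lambda$ runs over all residues modulo $N$.
\end{proof}

\begin{lemma}[Long products]
\label{lem:long}
Given $s\in H$ and $a,a',b\in\K$, one can compute in $\softO(h^3)$ steps the element $c=\Pi_s(a,a';b)$ of $\K$ that satisfies
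\[
  \widehat c(\zeta^s)=\widehat a(\zeta)\,\widehat{a'}(\zeta)\,\widehat b(\zeta)^{e_s-2}
  \qquad(\zeta\in\mu_N),
\]
with the convention $0^0=1$.
\end{lemma}

\begin{proof}
Let $e_s=\lambda_1\cdots\lambda_t$ be the tabulated product. Put $c_1=[a,a',b,\ldots,b]$ and $b_1=[b,\ldots,b]$, each with $\lambda_1$ entries. For $i>1$, put $c_i=[c_{i-1},b_{i-1},\ldots,b_{i-1}]$ and $b_i=[b_{i-1},\ldots,b_{i-1}]$, each with $\lambda_i$ entries. With $e=\lambda_1\cdots\lambda_i$, induction gives
\[
  \widehat{b_i}(\zeta^e)=\widehat b(\zeta)^e,\qquad
  \widehat{c_i}(\zeta^e)=\widehat a(\zeta)\,\widehat{a'}(\zeta)\,\widehat b(\zeta)^{e-2}.
\]
Return $c_t$.
\end{proof}

\subsection{Fractions}

The extra power of $\widehat b$ in Lemma~\ref{lem:long} cancels in quotients. A \emph{fraction} is a pair $(a,b)\in\K^2$ with $\supp a\subseteq\supp b$. It represents the function $f=\widehat a/\widehat b$, whose \emph{domain} is $\supp b$. For $s\in H$, let $f^{[s]}$ be the function $\zeta\mapsto f(\zeta^s)$, with domain $\{\zeta:\zeta^s\in\supp b\}$.

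\begin{lemma}[Arithmetic with fractions]
\label{lem:frac}
Each of the following takes $\softO(h^3)$ steps.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item Given $s\in H$ and arbitrary $a,b\in\K$, compute a fraction for $f^{[s]}$, where $f=\widehat a/\widehat b$ on $\supp b$.
\item Given fractions for $f$ and $f'$, with domains $D$ and $D'$, compute fractions with a common denominator for $f$, $f'$, $f+f'$ and $ff'$, with domain $D\cap D'$.
\item If $H=\Un$: given a fraction for $f$ and $0\le j\le n^2$, compute a fraction for the power $f^{q^j}$, with the same domain.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take $\bigl(\Pi_{s^{-1}}(a,b;b),\Pi_{s^{-1}}(b,b;b)\bigr)$. With $e=e_{s^{-1}}\ge2$, the two resolvents take the values $\widehat a(\zeta^s)\widehat b(\zeta^s)^{e-1}$ and $\widehat b(\zeta^s)^e$ at $\zeta$.

For (b), let the fractions be $(a,b)$ and $(a',b')$. The new denominator is $\Pi_1(b,b';b)$, whose support is $D\cap D'$. The numerators for $f$, $f'$ and $ff'$ are $\Pi_1(a,b';b)$, $\Pi_1(b,a';b)$ and $\Pi_1(a,a';b)$. The sum of the first two is a numerator for $f+f'$.

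For (c), choose $s\in\Un$ with $s\equiv q^j\pmod N$, and apply (a) to $s$, $\sigma^j(a)$ and $\sigma^j(b)$. By \eqref{eq:rules}, $\widehat{\sigma^ja}(\zeta^s)=\widehat a(\zeta)^{q^j}$, and likewise for $b$.
\end{proof}

\begin{lemma}[Summing over cosets]
\label{lem:cosets}
Given a subgroup $H_0\subseteq H$ and a fraction for $f$, one can compute in $\softO(h^3)$ steps a fraction for $\sum_sf^{[s]}$, where $s$ runs over some set of representatives of $H/H_0$. Its domain is the intersection of the domains of the summands.
\end{lemma}

\begin{proof}
Build a chain $H_0\subset H_1\subset\cdots\subset H_t=H$ with $H_j=\langle H_{j-1},s_j\rangle$ and $o_j=[H_j:H_{j-1}]\ge2$. The products $\prod_js_j^{i_j}$ with $0\le i_j<o_j$ represent $H/H_0$. It therefore suffices to replace $f$ by $\sum_{i<o_j}f^{[s_j^i]}$ for $j=1,\ldots,t$ in turn. The partial sums $F_m=\sum_{i<m}f^{[s^i]}$ satisfy
\[
  F_{2m}=F_m+F_m^{[s^m]},\qquad F_{m+1}=f+F_m^{[s]}.
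\]
In all we use parts (a) and (b) of Lemma~\ref{lem:frac} only $O(\sum_j\log o_j)=O(\log n)$ times.
\end{proof}

\subsection{The criterion}

We can now reduce normality to the linear independence of very few elements. This does not require $H$ to be all of $\Un$.

\begin{proposition}[Reduction to a small rank computation]
\label{prop:criterion}
Let $N\mid n$ be prime to $p$, and let $a\in\E_N$. In $h^3n^{o(1)}$ steps one can compute a family of $n^{o(1)}$ elements of $\E_N$ that is linearly independent over $\Fq$ if and only if $a$ is normal in $\E_N/\Fq$.
\end{proposition}

\begin{proof}
Use the cyclic pair $(\E_N,\sigma)$, and put
\[
  D=\{\zeta\in\mu_N:\ \zeta^s\in\supp a\text{ for all }s\in H\}.
\]
Then $a$ is normal if and only if $D=\mu_N$. The set $D$ is stable under $H$. It is also stable under $\zeta\mapsto\zeta^q$, since \eqref{eq:rules} gives $\widehat a(\zeta)^q=\zeta^{-q}\widehat a(\zeta^q)$.

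The group $\Un$ has one orbit on $\ZZ/N\ZZ$ for each divisor of $N$. By Lemma~\ref{lem:words} and the divisor bound, $H$ has $n^{o(1)}$ orbits. For an $H$-orbit $\mathcal O$, let $\gamma_{\mathcal O}(z)=\sum_{i\in\mathcal O}z^i$, and choose $i\in\mathcal O$. The fraction $(\sigma^{-i}(a),a)$ represents $\zeta\mapsto\zeta^i$ on $\supp a$. Lemma~\ref{lem:cosets}, applied to the stabilizer of $i$, gives a fraction for $\gamma_{\mathcal O}$ on a domain that contains $D$. For the orbit of $1$ the domain equals $D$, because the stabilizer then acts trivially on $\mu_N$.

Bring these fractions to a common denominator $b$ by Lemma~\ref{lem:frac}(b), adjoining one at a time. The new denominator there depends only on the two old ones, so the number of calls is quadratic in the number of orbits. We obtain elements $b_{\mathcal O}$ with
\[
  \widehat{b_{\mathcal O}}=\gamma_{\mathcal O}\,\widehat b\quad\text{on }\mu_N,
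  \qquad\supp b=D.
\]
This is our family. For $c_{\mathcal O}\in\Fq$, the relation $\sum c_{\mathcal O}b_{\mathcal O}=0$ holds if and only if $\sum c_{\mathcal O}\gamma_{\mathcal O}$ vanishes on $D$. If $D=\mu_N$, this forces all $c_{\mathcal O}=0$.

If $D\ne\mu_N$, consider the polynomial of degree less than $N$ that is $0$ on $D$ and $1$ on $\mu_N\setminus D$. It is nonzero, and its $i$th coefficient is $N^{-1}\sum_{\zeta\notin D}\zeta^{-i}$. By the two stability properties of $D$, this coefficient lies in $\Fq$ and depends only on the $H$-orbit of $i$. We thus get a nontrivial relation.
\end{proof}

\section{Computing orbit convolutions}
\label{sec:conv}

It remains to bound the cost of a step.

\begin{problem}[Orbit convolution]
\label{prob:conv}
Given $a,b\in\E$, a power $\tau$ of $\sigma$, and integers $k\ge1$ and $0\le m\le n$, compute $\Conv_{\tau,k,m}(a,b)=\sum_{i<m}\tau^i(a)\tau^{-ki}(b)$.
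\end{problem}

\begin{theorem}[Fast orbit convolution]
\label{thm:conv}
For every $\eta>0$ there is a constant $c=c(\eta)$ such that, after the precomputation of Fact~\ref{fact:basic}, Problem~\ref{prob:conv} can be solved deterministically in $O_\eta(k^c(n\log q)^{1+\eta})$ bit operations.
\end{theorem}

We translate the problem into one about polynomials. Let $\sfR$ be a commutative $\Fq$-algebra, and extend $\tau$ to an $\sfR$-algebra automorphism of $\E\otimes_{\Fq}\sfR$. A \emph{kernel} is a Laurent polynomial $F=\sum f_{ij}X^iY^j$ over $\sfR$. It defines the bilinear map
\[
  F\langle a,b\rangle=\sum f_{ij}\,\tau^i(a)\tau^j(b)
\]
on $\E\otimes\sfR$. A kernel is \emph{simple} if it has the form $A(X)B(Y)C(XY)$, with $A$, $B$, $C$ univariate Laurent polynomials. Since $\tau$ is multiplicative,
\begin{equation}
  \label{eq:simple}
  \bigl(A(X)B(Y)C(XY)\,F\bigr)\langle a,b\rangle
  =C(\tau)\bigl(F\langle A(\tau)a,\,B(\tau)b\rangle\bigr).
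\end{equation}
Put
\[
  W=XY^{-k},\qquad\Sigma_m(W)=1+W+\cdots+W^{m-1}.
\]
The kernel of $\Conv_{\tau,k,m}$ is $\Sigma_m(W)$.

We will find an integer $P$ for which $\Sigma_P(W)$ is congruent modulo $W^P-1$ to a sum of very few simple kernels. Subsection~\ref{ssec:behrend} gives a weaker congruence, in which both variables are periodic. Subsections~\ref{ssec:gap} and~\ref{ssec:lacunary} remove the unwanted period, and Subsection~\ref{ssec:rec} turns the result into a recursion.

Several ingredients have well-known precedents. Progression-free sets are used to isolate diagonal terms by Chandra, Furst \& Lipton \cite{CFL83} and by Coppersmith \& Winograd \cite{CopWin90}. Paying only once for a coefficient extraction in a long product goes back to Bini \cite{Bin80}, and the lacunarity argument below is the one familiar from Riesz products. Couveignes \& Ezome \cite{CouEzo21} study equivariant decompositions in the opposite direction: they compute field products by means of convolutions.

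\subsection{A congruence modulo two periods}
\label{ssec:behrend}

Fix an integer $g\ge1$. In this subsection and the next, $\ell>k+1$ is a prime different from $p$, and
\[
  \nu(\ell)=4g(k+1)^{g+1}\ell^{2/g}.
\]
We begin with a version of Behrend's construction \cite{Beh46}.

\begin{lemma}[Behrend partition]
\label{lem:behrend}
The set $\{0,\ldots,\ell-1\}$ can be partitioned explicitly into at most $\nu(\ell)$ classes, so that if $i,j,i'$ lie in one class and $ki+j\equiv(k+1)i'\pmod\ell$, then $i=j=i'$.
\end{lemma}

\begin{proof}
Let $d=\lceil\ell^{1/g}\rceil\le2\ell^{1/g}$, and let $i_0,\ldots,i_{g-1}$ be the digits of $i$ in base $d$. Classify $i$ by the values of
\[
  \lfloor(k+1)i/\ell\rfloor,\qquad
  \lfloor(k+1)i_t/d\rfloor\quad(0\le t<g),\qquad
  \textstyle\sum_ti_t^2.
\]
There are at most $(k+1)^{g+1}gd^2\le\nu(\ell)$ classes.

Let $i,j,i'$ be as in the statement. The first value shows that $ki+j$ and $(k+1)i'$ differ by less than $\ell$, so they are equal. The next $g$ values show that the integers $\delta_t=ki_t+j_t-(k+1)i'_t$ satisfy $|\delta_t|<d$. As $\sum_t\delta_td^t=0$, they all vanish. So the digit vector of $i'$ is a convex combination, with positive coefficients, of those of $i$ and $j$. The three vectors have the same Euclidean length, and hence coincide.
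\end{proof}

Assume now that $\sfR$ is a finite product of fields, and that $\xi\in\sfR$ has order $\ell$ in each of them.

\begin{lemma}[Doubly periodic decomposition]
\label{lem:torus}
There is a sum $F$ of at most $\nu(\ell)$ simple kernels, in each of which $A$, $B$ and $C$ are polynomials of degree less than $\ell$, such that
\[
  F\equiv\Sigma_\ell(W)\pmod{X^\ell-1,\ Y^\ell-1}.
\]
\end{lemma}

\begin{proof}
Both $k$ and $k+1$ are invertible modulo $\ell$. For each class $Z$ of Lemma~\ref{lem:behrend}, the inverse Fourier transform gives polynomials of degree less than $\ell$ such that, for $0\le i<\ell$,
\[
  A_Z(\xi^{ki})=B_Z(\xi^i)=C_Z(\xi^{(k+1)i})=
  \begin{cases}1&\text{if }i\in Z,\\0&\text{otherwise.}\end{cases}
\]
Put $F=\ell\sum_ZA_Z(X)B_Z(Y)C_Z(XY)$. By Lemma~\ref{lem:behrend}, the value of $F$ at $(\xi^{ki},\xi^j)$ is $\ell$ if $i=j$, and $0$ otherwise. At this point $W=\xi^{k(i-j)}$, so $\Sigma_\ell(W)$ has the same value. These $\ell^2$ values determine a kernel modulo $(X^\ell-1,Y^\ell-1)$.
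\end{proof}

\subsection{Moving the error to large weights}
\label{ssec:gap}

Give $X^iY^j$ the \emph{weight} $ki+j$, and write $F_{[w]}$ for the part of weight $w$ of a kernel $F$. Since $X=WY^k$, kernels are also Laurent polynomials in $W$ and $Y$. In those variables the weight is the degree in $Y$. Put $\kappa=2(k+1)$.

\begin{lemma}[Gap around weight zero]
\label{lem:gap}
Let $J\ge\kappa$ be an integer prime to $\ell$. There is a sum $F'$ of at most $J^2\nu(\ell)$ simple kernels such that
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item $F'_{[0]}\equiv\Sigma_\ell(W)\pmod{W^\ell-1}$;
\item $F'_{[w]}\equiv0\pmod{W^\ell-1}$ for $0<|w|\le(J-\kappa)\ell$;
\item $F'_{[w]}=0$ for $|w|>(J+\kappa)\ell$.
\end{enumerate}
In each of these simple kernels, $A$ and $C$ are polynomials of degree less than $\ell$, and the exponents of $B$ are at most $(J+1)\ell$ in absolute value.
\end{lemma}

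\begin{proof}
Write the kernel of Lemma~\ref{lem:torus} as $F=\sum_vF_v(W)Y^v$. Only weights $0\le v<\kappa\ell$ occur. The ideals $(X^\ell-1,Y^\ell-1)$ and $(W^\ell-1,Y^\ell-1)$ are equal, so for every integer $w$,
\begin{equation}
  \label{eq:classes}
  \sum_{v\equiv w\ (\mathrm{mod}\ \ell)}F_v(W)\equiv
  \begin{cases}\Sigma_\ell(W)&\text{if }\ell\mid w,\\0&\text{otherwise}\end{cases}
  \pmod{W^\ell-1}.
\end{equation}
Let $F'$ consist of the terms of $F\cdot\sum_{|i|\le J}Y^{\ell i}$ whose weight is divisible by $J$. Then (c) is clear. If $J\mid w$, the coefficient of $Y^w$ in $F'$ is $\sum_{|i|\le J}F_{w-\ell i}(W)$. For $|w|\le(J-\kappa)\ell$ this is the whole sum in \eqref{eq:classes}. In that range, the only common multiple of $J$ and $\ell$ is $0$. This proves (a) and (b).

To decompose $F'$, take a simple summand $A(X)B(Y)C(XY)$ of $F$, and split $A(X)$ and $C(XY)$ according to weight modulo $J$. For each of the $J^2$ pairs of pieces, keep the terms of $B(Y)\sum_{|i|\le J}Y^{\ell i}$ that make the total weight divisible by $J$.
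\end{proof}

\subsection{A congruence modulo one period}
\label{ssec:lacunary}

We multiply $g$ kernels of this kind whose gaps grow geometrically, and keep the terms whose weights add up to zero. The errors live at different scales, so none of them survives.

\begin{proposition}[Singly periodic decomposition]
\label{prop:gadget}
Fix $g\ge1$. Given $k$, one can compute an integer $P\ge2$ prime to $p$, and a sum $S$ of at most $P^{5/g}$ simple kernels over $\sfR=\Fq[\omega]/(\Phi_P(\omega))$, such that
\[
  S\equiv\Sigma_P(W)\pmod{W^P-1}.
\]
Here $\Phi_P$ is the $P$th cyclotomic polynomial. The integer $P$, the exponents in the simple kernels, and the number of operations in $\Fq$ and further bit operations used are bounded by a polynomial in $k$ that depends only on $g$.
\end{proposition}

\begin{proof}
Let $L=c_g(k+1)^{g^2+3g+2}$, where $c_g$ is a sufficiently large integer depending only on $g$. Choose distinct primes $\ell_1,\ldots,\ell_g\ne p$ in $[L,2L]$, and put $P=\ell_1\cdots\ell_g$ and $P_t=P/\ell_t$. The ring $\sfR$ is a product of fields, and $\omega^{P_t}$ has order $\ell_t$ in each of them. We never need to factor $\Phi_P$.

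For $1\le t\le g$, let $F^{(t)}$ be the kernel of Lemma~\ref{lem:gap} for $\ell_t$ and $J_t=8^t\kappa$. Note that $\ell_t\nmid J_t$, because $\ell_t>k+1\ge2$. Define
\begin{equation}
  \label{eq:S}
  S=\sum_{w_1+\cdots+w_g=0}\ \prod_{t=1}^gF^{(t)}_{[w_t]}(X^{P_t},Y^{P_t}).
\end{equation}
In the $t$th factor, the part of weight $w_t$ is taken first and the substitution is made afterwards. The substitution sends $W$ to $W^{P_t}$, and so sends $W^{\ell_t}-1$ to $W^P-1$.

Consider a nonzero term of \eqref{eq:S} with $(w_1,\ldots,w_g)\ne0$, and let $t$ be the last index with $w_t\ne0$. By Lemma~\ref{lem:gap}(c),
\[
  |w_t|\le\sum_{j<t}(J_j+\kappa)\ell_j
  \le4\kappa L\sum_{j<t}8^j
  \le\tfrac47\,8^t\kappa L
  \le(J_t-\kappa)\ell_t.
\]
By Lemma~\ref{lem:gap}(b), this term is divisible by $W^P-1$. Only the term with all $w_t=0$ remains. By Lemma~\ref{lem:gap}(a) and the Chinese remainder theorem,
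\[
  S\equiv\prod_{t=1}^g\Sigma_{\ell_t}(W^{P_t})\equiv\Sigma_P(W)\pmod{W^P-1}.
\]

To count simple kernels, choose one simple summand $A_t(X)B_t(Y)C_t(XY)$ in each $F^{(t)}$. With a new indeterminate $T$, the contribution of this choice to $S$ is the coefficient of $T^0$ in
\[
  \prod_tA_t(T^kX^{P_t})\ \cdot\ \prod_tB_t(TY^{P_t})\ \cdot\ \prod_tC_t\bigl(T^{k+1}(XY)^{P_t}\bigr).
\]
The first and third products are polynomials in $T$ of degree less than $g\kappa L$. Choosing a power of $T$ in each of them determines the power in the second. Hence the contribution is a sum of at most $(g\kappa L)^2$ simple kernels. For some $c'_g$ depending only on $g$, the total number is at most
\[
  (g\kappa L)^2\prod_{t=1}^gJ_t^2\,\nu(\ell_t)\le c'_g(k+1)^{g^2+3g+2}L^4.
\]
If $c_g\ge c'_g$, this is at most $L^5\le P^{5/g}$. All the objects above have size polynomial in $L$ for fixed $g$, and they are computed by naive arithmetic.
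\end{proof}

\subsection{Convolution algorithm and complexity}
\label{ssec:rec}

We now prove Theorem~\ref{thm:conv}. Take $g>10/\eta$, and compute $P$, $\sfR$ and $S$ by Proposition~\ref{prop:gadget}. Compute also the kernel
\[
  U=\frac{S-\Sigma_P(W)}{W^P-1},
\]
whose number of terms is polynomial in $k$. If $m=PM+m_0$ with $0\le m_0<P$, then
\begin{equation}
  \label{eq:rec}
  \Sigma_m(W)=S\cdot\Sigma_M(W^P)-(W^{PM}-1)\,U+W^{PM}\,\Sigma_{m_0}(W).
\end{equation}
The error in $S$ has telescoped, so its number of terms does not grow with $m$. For $a,b\in\E\otimes\sfR$, we compute $\Conv_{\tau,k,m}(a,b)$ as follows.

\begin{enumerate}[leftmargin=2em]
\item If $m<P$, evaluate the sum directly and stop.
\item For each simple summand $A(X)B(Y)C(XY)$ of $S$, compute
\[
  C(\tau)\Bigl(\Conv_{\tau^P,k,M}\bigl(A(\tau)a,\,B(\tau)b\bigr)\Bigr)
\]
with one recursive call.
\item Apply the last two kernels in \eqref{eq:rec} to $(a,b)$ term by term, and return the sum of all the results.
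\end{enumerate}

The output is correct by \eqref{eq:simple} and \eqref{eq:rec}. An operation in $\E\otimes\sfR=\E[\omega]/(\Phi_P)$ takes $O(P^2)$ basic operations. Thus each call, apart from its recursive calls, takes $O_\eta(k^c)$ basic operations for some $c=c(\eta)$. The recursion has depth at most $\log_Pn$ and branching at most $P^{5/g}$. The number of calls is therefore at most $(1+\log_2n)\,n^{5/g}=O_\eta(n^{\eta/2})$. Fact~\ref{fact:basic}, with $\epsilon=\eta/2$, completes the proof. \qed

\section{Main algorithms: testing and constructing normal elements}
\label{sec:main}

The normality test follows directly from the last two sections.

\begin{theorem}
\label{thm:test}
Fix $\epsilon>0$. There is a deterministic algorithm that, given a finite field $\Fq$, a monic irreducible $\Gamma\in\Fq[x]$ of degree $n$ and an element $\alpha\in\Fq[x]/(\Gamma)$, decides whether $\alpha$ is normal over $\Fq$ using
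\[
  O_\epsilon((n\log q)^{1+\epsilon})+\softO(n\log^2q)
\]
bit operations.
\end{theorem}

\begin{proof}
Put $\eta=\epsilon/3$, take $c=c(\eta)$ from Theorem~\ref{thm:conv}, and fix an integer $u\ge(c+3)/\eta$. The finitely many degrees excluded by Lemma~\ref{lem:words} are handled by linear algebra on the conjugates of $\alpha$.

Otherwise take $h=\lceil n^{1/u}\rceil$, so that $h^{c+3}=O_\eta(n^\eta)$. By Lemma~\ref{lem:ppart}, it suffices to apply Proposition~\ref{prop:criterion} to $\Tr_{\E/\E_{n'}}(\alpha)$. This takes $h^3n^{o(1)}$ steps, each of $O_\eta(h^c(n\log q)^{1+\eta})$ bit operations, for a total of $O_\eta((n\log q)^{1+3\eta})$. Gaussian elimination on the resulting family takes $n^{1+o(1)}$ operations in $\Fq$. The precomputations of Fact~\ref{fact:basic} and Lemma~\ref{lem:words} also fit within the stated bound.
\end{proof}

For the construction, keep the conventions of Section~\ref{sec:criterion} and assume in addition that $h\ge G(n)$. Thus $H=\Un$.

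\subsection{Enlarging the support}

Let $(\K,\tau)$ be a cyclic pair of order $N$. The support of $a+b$ can be smaller than $\supp a\cup\supp b$, because of cancellation. We prevent this by first removing the overlap.

\begin{lemma}[Union of supports]
\label{lem:union}
Given $a,b\in\K$, one can compute an element of $\K$ with support $\supp a\cup\supp b$ in $\softO(h^3\log q)$ steps.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:frac}(a), with $s=1$, gives a fraction for $f=\widehat a/\widehat b$ with domain $D=\supp b$. The values of $f$ lie in $\FF_{q^m}$, where $m=n\varphi(N)\le n^2$. So $f^{q^m-1}$ equals $1$ on $D\cap\supp a$, and $0$ on the rest of $D$.

Put $f_j=f^{q^j-1}$. We obtain $f_1$ with $O(\log q)$ products. The relations
\[
  f_{2j}=f_j\cdot f_j^{q^j},\qquad f_{j+1}=f_1\cdot f_j^{\,q}
\]
then give $f_m$ with $O(\log n)$ uses of Lemma~\ref{lem:frac}(b) and (c). The domain remains $D$ throughout. If $(a',b')$ is the resulting fraction, the support of $b'-a'$ is exactly $D\setminus\supp a$. Return $a+b'-a'$.
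\end{proof}

\begin{proposition}[Saturation]
\label{prop:saturate}
Suppose we are given $O(\log n)$ elements of $\K$ whose supports together contain a root of unity of order $d$ for every $d\mid N$. Then an element with support $\mu_N$ can be computed in $\softO(h^3\log q)$ steps.
\end{proposition}

\begin{proof}
Merge the given elements into one element $a$ by Lemma~\ref{lem:union}. For $b\in\K$ and $s\in H$, the element $\Pi_{s^{-1}}(b,b;b)$ has support $\{\zeta:\zeta^s\in\supp b\}$. Run the doubling scheme of Lemma~\ref{lem:cosets} on $a$, with $H_0=\{1\}$, using this operation in place of $f\mapsto f^{[s]}$ and Lemma~\ref{lem:union} in place of addition. After $O(\log n)$ operations, the support is
\[
  \{\zeta:\ \zeta^s\in\supp a\text{ for some }s\in\Un\}.
\]
This is $\mu_N$, since $\Un$ acts transitively on the roots of each order $d\mid N$.
\end{proof}

\subsection{Reaching the subfields}

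If $n$ is a prime other than $p$, Proposition~\ref{prop:saturate} applies to $1$ and $\theta$, and we are done. For composite $n$ we need generators of subfields. The trace of $\theta$ to a subfield need not generate it, and the minimal polynomial of $\theta$ over a subfield can be too large to write down. Instead we adapt the product of conjugate resolvents of \cite[Section~5.1]{GJS26}, allowing the two degrees involved to be large and to share a factor.

\begin{proposition}[Subfield generators]
\label{prop:subfield}
Let $r\ne p$ be a prime, and let $r^j\mid n$ with $j\ge1$. An element of $\E_{r^j}\setminus\E_{r^{j-1}}$ can be computed in $\softO(h^3\log q)$ steps.
\end{proposition}

\begin{proof}
Put $\phi=\sigma^{r^{j-1}}$, $M=n/r^j$ and $\tau=\phi^M$. Then $(\E,\tau)$ is a cyclic pair of order $r$. We want an element fixed by $\phi^r$ but not by $\phi$. Let $\vartheta=\theta-\tau(\theta)$, which is nonzero.

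If $r=2$, then $\tau(\vartheta)=-\vartheta$. The product $v=\prod_{i<M}\phi^i(\vartheta)$ satisfies $\phi(v)=-v\ne v$, and we return it.

Let $r$ be odd. We have $1\in\supp1$. Since $\vartheta\ne0$ and $\widehat\vartheta(1)=0$, the support of $\vartheta$ contains a root of order $r$. Proposition~\ref{prop:saturate} therefore gives $a\in\E$ such that $\rho(a)$ is a unit of $\E[z]/(z^r-1)$. Choose $s\in\Un$ as follows.
\begin{itemize}[leftmargin=2em]
\item If $r\mid M$, take $s=M-1$. This is a unit, as every prime factor of $n$ divides $M$.
\item If $r\nmid M$, take $s\equiv-1\pmod M$ and $s\equiv1\pmod{r^j}$.
\end{itemize}
Let $e=e_s=\lambda_1\cdots\lambda_m$ be the tabulated product. In both cases $e+1=Mt$ for an integer $t$. In the first case $t\equiv1$ and $e\equiv-1$ modulo $r$. In the second, $Mt\equiv2$ and $e\equiv1$ modulo $r$. In particular, $r\nmid t$. Consider the unit
\[
  V=\prod_{i=0}^{e}\phi^i(\rho(a))=\sum_{i=0}^{r-1}v_iz^i.
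\]
By \eqref{eq:rules}, $\phi(V)/V=\tau^t(\rho(a))/\rho(a)=z^{-t}$. Hence $\phi(v_i)=v_{i+t}$, with indices modulo $r$, and $\phi^r$ fixes $v_0$. If $\phi$ fixed $v_0$, all the $v_i$ would be equal. Then $(z-1)V=0$, which is impossible for a unit. So $v_0$ is the required element.

To compute it, put $d_i=\lambda_1\cdots\lambda_i$, with $d_0=1$. Let $a_0=a$ and
\[
  a_i=\bigl[a_{i-1},\ \phi^{d_{i-1}}(a_{i-1}),\ \ldots,\ \phi^{(\lambda_i-1)d_{i-1}}(a_{i-1})\bigr]
  \qquad(1\le i\le m).
\]
By Proposition~\ref{prop:product} and induction, $\rho(a_i)(z^{d_i})=\prod_{l<d_i}\phi^l(\rho(a))$. With $b=\phi^e(a)$, we get $V=\rho(a_m)(z^e)\,\rho(b)$, and so
\[
  v_0=\sum_{i<r}\tau^i(a_m)\,\tau^{-ei}(b).
\]
If $e\equiv-1\pmod r$, this is the trace $\sum_{i<r}\tau^i(a_mb)$. If $e\equiv1\pmod r$, it is $\Conv_{\tau,1,r}(a_m,b)$. Once $a$ is known, all this takes $\softO(h^3)$ steps.
\end{proof}

\subsection{A complete algorithm for a normal element}

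Recall that $n'$ is the largest divisor of $n$ prime to $p$.

\begin{enumerate}[leftmargin=2em]
\item Factor $n'$ by trial division. For each maximal prime power $r^e$ dividing $n'$, put $a_0=1$ and compute $a_j\in\E_{r^j}\setminus\E_{r^{j-1}}$ for $1\le j\le e$ by Proposition~\ref{prop:subfield}.
\item For each such $r^e$, apply Proposition~\ref{prop:saturate} to $a_0,\ldots,a_e$ in the cyclic pair $(\E_{r^e},\sigma)$. Call the result $\beta_r$.
\item Put $\beta=\prod_r\beta_r$ and $w=\theta^{n-1}/\Gamma'(\theta)$. Return $\alpha=\beta w/\Tr_{\E/\E_{n'}}(w)$.
\end{enumerate}

\begin{theorem}
\label{thm:main}
For every $\epsilon>0$ there are a constant $C_\epsilon$ and a deterministic algorithm that, given a finite field $\Fq$ and a monic irreducible $\Gamma\in\Fq[x]$ of degree $n$, finds a normal element of $\Fq[x]/(\Gamma)$ over $\Fq$ using
\[
  O_\epsilon\bigl(G(n)^{C_\epsilon}\,n^{1+\epsilon}\log^{2+\epsilon}q\bigr)
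\]
bit operations.
\end{theorem}

\begin{proof}
Choose $\eta$, $c$ and $u$ as in the proof of Theorem~\ref{thm:test}. For the finitely many degrees excluded by Lemma~\ref{lem:words}, use the algorithm of \cite{GJS26}. Otherwise, compute $G(n)$ in $\softO(n)$ bit operations by adjoining the units to a subgroup in increasing order; the subgroup grows at most $\log_2n$ times. Run the algorithm above with $h=\max(G(n),\lceil n^{1/u}\rceil)$.

We check the hypothesis of Proposition~\ref{prop:saturate} in item (2). The support of $a_0$ contains $1$. For $j\ge1$, the element $a_j$ is fixed by $\sigma^{r^j}$ and not by $\sigma^{r^{j-1}}$. By \eqref{eq:rules}, its support is contained in $\mu_{r^j}$ but not in $\mu_{r^{j-1}}$, so it contains a root of order $r^j$. Hence $\beta_r$ is normal in $\E_{r^e}/\Fq$.

The field $\E_{n'}$ is the tensor product of the fields $\E_{r^e}$. By the Chinese remainder theorem, the conjugates of $\beta$ are all the products of one conjugate of each $\beta_r$. They form a basis, so $\beta$ is normal in $\E_{n'}/\Fq$. Euler's formula gives $\Tr_{\E/\Fq}(w)=1$, so the denominator in item (3) is nonzero. Since $\Tr_{\E/\E_{n'}}(\alpha)=\beta$, Lemma~\ref{lem:ppart} shows that $\alpha$ is normal.

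Propositions~\ref{prop:saturate} and~\ref{prop:subfield} are used $O(\log n)$ times, for a total of $\softO(h^3\log q)$ steps. By Theorem~\ref{thm:conv}, a step costs $O_\eta(h^c(n\log q)^{1+\eta})$ bit operations. As $h^{c+3}=O_\eta(G(n)^{c+3}n^\eta)$, the bound follows with $C_\epsilon=c+3$.
\end{proof}

\begin{corollary}
\label{cor:main}
For every $\epsilon>0$ and all $q$, a normal element of $\Fq[x]/(\Gamma)$ can be found deterministically in $O_\epsilon(n^{1+\epsilon}\log^{2+\epsilon}q)$ bit operations
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item for all degrees $n$ in a fixed set of natural density one;
\item for all degrees $n$, provided there is a $\delta>0$ such that no Dirichlet $L$-function vanishes in $\operatorname{Re}s>1-\delta$. With $\delta=1/8$, this proviso is part of the main theorem of the preprint \cite{Ope26}.
\end{enumerate}
\end{corollary}

\begin{proof}
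By Theorem~\ref{thm:main}, applied with $\epsilon/2$, it suffices to show that $G(n)\le(\log n)^{O(1)}$ for the large degrees in question. Burthe \cite{Bur97} proves that $\sum_{n\le x}G(n)\le x(\log x)^{O(1)}$, which gives (a).

For (b) we recall the classical argument. We may assume $\delta\le1/2$. Suppose that $2\le y<G(n)$. Then some nonprincipal character $\chi$ modulo $n$ equals $1$ at every positive integer up to $y$ that is prime to $n$. The Chebyshev function twisted by $\chi$ thus satisfies
\[
  \psi(y,\chi)\ge\psi(y)-O(\log^2n),\qquad\text{where }\psi(y)=\Omega(y).
\]
By the hypothesis and the functional equation, the nontrivial zeros attached to $\chi$ have real part in $[\delta,1-\delta]$. The explicit formula \cite[Chapter~19]{Dav00}, truncated at height $y<n$, then gives $\psi(y,\chi)=O_\delta(y^{1-\delta}\log^2n)$. Comparing the two estimates, we obtain $G(n)=O_\delta((\log n)^{2/\delta})$.
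\end{proof}

\end{document}
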